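\documentclass{amsart}
\usepackage[margin=28truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\title[Acceleration along Lipschitz pseudo-gradient fields]{A unified damping law and the optimal order of acceleration along Lipschitz pseudo-gradient fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This paper explains the acceleration of gradient methods by a geometric structure that does not require convexity. Let the objective have an $L$-Lipschitz gradient and initial gap at most $\Delta$. Suppose that on a set $S$ it has slope at least $G$ along an unknown vector field of norm at most one and Lipschitz constant $1/\rho$, where $G/L\le\rho\le\Delta/G$. A Lyapunov analysis of the Euler--Lagrange system then selects a damping coefficient of order $\sqrt{G/\rho}$. This one formula gives the orders of the known coefficients for convex, strongly convex, and Hessian-Lipschitz functions. A momentum method with this damping leaves $S$, with probability at least $1/2$, within $\cO(\Delta\sqrt{L/(G^3\rho)})$ oracle calls. In high dimension, and when $\Delta/(G\rho)$ exceeds an absolute constant, no randomized first-order method has a better worst-case order. As a consequence, the smooth Polyak--\L ojasiewicz functions of condition number $\kappa$ are exhausted by classes indexed by a Lipschitz constant $\zeta\in[1,\kappa]$, whose dimension-free randomized complexity is $\Theta(\sqrt{\zeta\kappa}\log(1/\eps))$ for $\zeta$ above an absolute constant. The upper bound also converts sufficiently regular Lyapunov proofs of exponential convergence in continuous time into complexity bounds in discrete time.
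\end{abstract}
\maketitle

\section{Introduction}
Accelerated gradient methods \cite{Ne18} are commonly modeled by the motion of a damped particle \cite{Su16,Wi16}. Toyoda, Nishioka, and Tanaka \cite{To24} collected such models in one Euler--Lagrange system and obtained their damping coefficients by optimizing one Lyapunov function. Their analysis leaves two questions. It rests on convexity and the Bregman three-point identity, so it does not show which property of the objective the damping exploits. Moreover, as they emphasize, a rate in continuous time does not by itself give a rate in discrete time.

The first question is already visible for a function with an $L$-Lipschitz gradient and a Polyak--\L ojasiewicz (P\L) constant $\sigma$. Let $\kappa=L/\sigma$. Under $\sigma$-strong convexity, $\cO(\sqrt\kappa\log(1/\eps))$ gradients suffice \cite{Ne18}. Without it, deterministic methods need $\Omega(\kappa\log(1/\eps))$ gradients \cite{Yu23}. Between these cases, acceleration has been established under quasar-convexity \cite{Hi20,Wa23} and under aiming conditions \cite{Gu24,He26a}, all of which compare the gradient with the straight direction to a minimizer. A separate line of work accelerates the search for stationary points when the Hessian is Lipschitz \cite{Ca17,Li23,Ok24,He26b}.

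This paper replaces the direction to a minimizer by an arbitrary vector field. Only two numbers matter: the slope $G$ of the objective along the field, and the distance $\rho$ over which the field can turn. The contributions are the following.
\begin{enumerate}
\item A Lyapunov function is given for every such field, and the rate that it certifies is maximized by a damping coefficient of order $\sqrt{G/\rho}$ (Theorem~\ref{thm:ode}).
\item For an initial gap at most $\Delta$ and $G/L\le\rho\le\Delta/G$, a momentum method leaves the domain of the field within $\cO(M)$ gradients, where $M=\Delta\sqrt{L/(G^3\rho)}$ (Theorem~\ref{thm:upper}). The method never evaluates the field. It either succeeds with probability at least $1/2$, or is deterministic and uses logarithmically many function values per gradient. The order $M$ is optimal in high dimension if $\Delta/(G\rho)$ exceeds an absolute constant (Corollary~\ref{cor:lower}).
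\item The smooth P\L\ functions are exhausted by nested classes $\cF(L,\sigma,\zeta)$, $1\le\zeta\le\kappa$. For $\zeta$ above an absolute constant, their dimension-free randomized complexity is
\[
\Theta\bigl(\sqrt{\zeta\kappa}\,\log(1/\eps)\bigr)
\]
(Theorems~\ref{thm:PL} and \ref{thm:lower}). This covers all orders between the accelerated and the unaccelerated one. The endpoint $\zeta=\kappa$ is the extension to randomized methods conjectured in \cite{Yu23}.
\item A Lyapunov function that proves the rate $\mathrm{e}^{-\lambda t}$ for an autonomous damped system yields a method with $\cO(K\lambda^{-1}\sqrt L\log(1/\eps))$ gradients, where $K$ is a scaled Lipschitz constant of its velocity gradient (Corollary~\ref{cor:transfer}).
\end{enumerate}

Table~\ref{tab:rates} lists the special cases. The orders in its first, second, third, and fifth rows are known, and the point is that one proof gives all of them. The goal is a gradient of norm below $\eps$ in the first row, halving the gap in the next three rows, and a point within $\sqrt{\eps/L_2}$ of an $\eps$-stationary point in the last row.

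\begin{table}[htbp]
\centering
\caption{Fields, damping coefficients, and gradient counts, up to absolute constants. The initial sublevel set has radius $R$ in the second row.}
\label{tab:rates}
\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llllll}
\hline
Section & Objective & $G$ & $\rho$ & Damping & $M$\\\hline
\ref{sec:general} & $L$-smooth only & $\eps$ & $\eps/L$ & $\sqrt L$ & $L\Delta/\eps^2$\\
\ref{sec:convex} & Convex & $\Delta/R$ & $R$ & $\sqrt\Delta/R$ (order $1/t$) & $R\sqrt{L/\Delta}$\\
\ref{sec:PL} & Strongly convex & $\sqrt{\sigma\Delta}$ & $\sqrt{\Delta/\sigma}$ & $\sqrt\sigma$ & $\sqrt\kappa$\\
\ref{sec:PL} & $\cF(L,\sigma,\zeta)$ & $\sqrt{\sigma\Delta}$ & $\sqrt{\Delta/\sigma}/\zeta$ & $\sqrt{\zeta\sigma}$ & $\sqrt{\zeta\kappa}$\\
\ref{sec:hessian} & $L_2$-Lipschitz Hessian & $\eps$ & $\sqrt{\eps/L_2}$ & $(L_2\eps)^{1/4}$ & $\Delta L^{1/2}L_2^{1/4}\eps^{-7/4}$\\\hline
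\end{tabular}
\end{table}

\section{Preliminaries and Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the induced operator norm. The projection onto the unit ball, $P(z)=z/\max\{1,\|z\|\}$, is $1$-Lipschitz.
\item A function $f:\R^n\to\R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. In that case,
\begin{equation}\label{eq:descent}
f(y-\nabla f(y)/L)\le f(y)-\|\nabla f(y)\|^2/(2L).
\end{equation}
\item The gap is $F=f-f^*$, where $f^*=\inf f$. The $\sigma$-P\L\ inequality is $\|\nabla f\|^2\ge2\sigma F$, and $\kappa=L/\sigma$. By \eqref{eq:descent}, $\kappa\ge1$ unless $f$ is constant.
\item An oracle call at $x$ returns $(f(x),\nabla f(x))$. A randomized method chooses each query, and its output, as a measurable function of the earlier answers and a random seed. It may know the dimension and the parameters of the function class.
\item The symbols $\cO$, $\Omega$, and $\Theta$ hide absolute constants only.
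\end{itemize}

\section{Generalized Results using Pseudo-Gradient Fields}\label{sec:general}
The following is a quantitative form of the pseudo-gradient fields of critical point theory \cite{Pa66}.
\begin{definition}\label{def:field}
Let $G,\rho>0$ and let $S\subset\R^n$ be a Borel set. A map $e:S\to\R^n$ is a \emph{$(G,\rho)$-field} of $f$ on $S$ if, for all $x,y\in S$,
\[
\|e(x)\|\le1,\qquad \nabla f(x)^\top e(x)\ge G,\qquad \|e(x)-e(y)\|\le\|x-y\|/\rho .
\]
\end{definition}
This section works under the following assumption.
\begin{assumption}\label{as:main}
\mbox{}
\begin{itemize}
\item $f$ is $L$-smooth and bounded below, and $F(x_0)\le\Delta$.
\item $f$ has a $(G,\rho)$-field $e$ on $S$, and $G/L\le\rho\le\Delta/G$.
\end{itemize}
\end{assumption}
In the applications, $S$ contains the points that are not yet acceptable, so the task is to leave $S$. The lower end of the range of $\rho$ needs no structure: $P(\nabla f/G)$ is a $(G,G/L)$-field on $\{\|\nabla f\|\ge G\}$. The upper end can always be enforced by decreasing $\rho$.

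\subsection{Lagrangian and Lyapunov Function}
The Lagrangian $\mathrm{e}^{Dt}(\frac12\|v\|^2-f(x))$ is the Euclidean constant-damping case of that in \cite{To24}. Its Euler--Lagrange equation, started at rest, is
\begin{equation}\label{eq:ode}
\ddot x(t)+D\dot x(t)+\nabla f(x(t))=0,\qquad x(0)=x_0,\quad \dot x(0)=0 .
\end{equation}

\begin{theorem}\label{thm:ode}
Under Assumption~\ref{as:main}, let $D>0$, let $u>0$ solve $u^2/\rho+Du=G$, and let $\lambda=2Du/(D+2u/\rho)$. If the solution of \eqref{eq:ode} stays in $S$ on $[0,T]$, then
\[
V(t)=f(x(t))+\tfrac12\|\dot x(t)\|^2+\lambda\,\dot x(t)^\top e(x(t))+Du^2t
\]
is nonincreasing on $[0,T]$. The certified rate $Du^2$ is largest for
\begin{equation}\label{eq:law}
D=\frac{2}{\sqrt3}\sqrt{\frac G\rho},
\end{equation}
and this choice gives $T<4\Delta/\sqrt{G^3\rho}$.
\end{theorem}
\begin{proof}
The map $t\mapsto e(x(t))$ is Lipschitz, with derivative of norm at most $\|\dot x\|/\rho$. Hence, almost everywhere,
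\[
\dot V\le p(\|\dot x\|)+Du^2,\qquad p(r)=-Dr^2+\lambda(r^2/\rho+Dr-G).
\]
The quadratic $p$ is concave because $\lambda/\rho<D$, and $p'(u)=0$. Therefore $p\le p(u)=-Du^2$, and $\dot V\le0$.

The rate $Du^2=u(G-u^2/\rho)$ is largest at $u^2=G\rho/3$, which gives \eqref{eq:law} and $\lambda=u$. Since $\frac12\|\dot x\|^2+\lambda\dot x^\top e\ge-\lambda^2/2$, the inequality $V(T)\le V(0)$ yields
\[
\frac{2}{3\sqrt3}\sqrt{G^3\rho}\;T\le\Delta+\frac{G\rho}{6}\le\frac76\Delta.\qedhere
\]
\end{proof}

\begin{remark}
The equation for $u$ balances the driving force $G$ against the friction $Du$ and the force $u^2/\rho$ needed to follow a turn of radius $\rho$. Adding a cross term to the energy is a classical device. The direction $x-x^*$ is used in \cite{Su16,To24}, the direction from the nearest minimizer in \cite{Gu24}, and the Riemannian logarithm in \cite{Al20}, where a bound on its derivative enters the damping. A continuous-time analysis under the P\L\ inequality alone is given in \cite{Ap22}.
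\end{remark}

\subsection{Discrete-Time Method}
With the time step $1/\sqrt L$, the law \eqref{eq:law} suggests the damping
\[
\gamma=\sqrt{G/(L\rho)}\in(0,1].
\]
Starting from $x_0$ and $d_0=0$, the method computes
\begin{equation}\label{eq:method}
y_k=x_k+\tau_kd_k,\qquad g_k=\nabla f(y_k),\qquad d_{k+1}=\frac{d_k-g_k/L}{1+\gamma},
\end{equation}
where $\tau_k$ and $x_{k+1}$ follow one of two rules.
\begin{itemize}
\item \emph{Randomized rule.} Draw $\tau_k$ independently from the exponential distribution with mean $1/2$, and set $x_{k+1}=y_k-g_k/L$.
\item \emph{Deterministic rule.} Let $a_k=\max\{0,f(x_k)-f(x_k+d_k)\}$ and $\psi(\tau)=f(x_k+\tau d_k)+a_k\tau$. Starting from $[l,r]=[0,1]$, repeat the following until $r-l\le\gamma$: for $c=(l+r)/2$, set $r=c$ if $\psi(c)\ge\psi(l)$, and set $l=c$ otherwise. Take $\tau_k=l$. Let $x_{k+1}$ be whichever of $y_k-g_k/L$ and $x_k+d_k$ has the smaller value of $f$.
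\end{itemize}
An iteration costs one oracle call under the first rule. Under the second, it costs one gradient and $\cO(1+\log(1/\gamma))$ function values. Exponential step lengths come from continuized acceleration \cite{Ev21,Wa23,He26b}, and a bisection on the momentum step was used in \cite{Hi20}. Here both serve only to make the energy dissipate without convexity.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{as:main}, both rules satisfy, for every $N\ge1$,
\begin{equation}\label{eq:energy}
\E\Bigl[\|d_N\|^2+\gamma\sum_{k=1}^N\|d_k\|^2\Bigr]\le\frac{4\Delta}{L}.
\end{equation}
The deterministic rule also satisfies $f(x_{k+1})\le f(y_k)\le f(x_k)$.
\end{lemma}
\begin{proof}
Let $\E_k$ be the expectation given $\tau_0,\dots,\tau_{k-1}$. All expectations below are finite, because $\nabla f$ grows at most linearly. It is first shown that
\begin{equation}\label{eq:onestep}
\E_k\Bigl[f(x_{k+1})-\frac12g_k^\top d_k+\frac{\|g_k\|^2}{4L}\Bigr]\le f(x_k)+\frac{\gamma L}{4}\|d_k\|^2 .
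\end{equation}
Under the randomized rule,
\[
\E_k[f(y_k)-f(x_k)]=\int_0^\infty \mathrm{e}^{-2\tau}\,\nabla f(x_k+\tau d_k)^\top d_k\,\mathrm d\tau=\frac12\E_k[g_k^\top d_k],
\]
and \eqref{eq:onestep} follows from \eqref{eq:descent}.

Under the deterministic rule, the bisection preserves $\psi(l)\le\psi(0)$ and $\psi(l)\le\psi(r)$. The first inequality gives $f(y_k)\le f(x_k)$. Since $\psi'$ is $L\|d_k\|^2$-Lipschitz, the second gives
\[
g_k^\top d_k+a_k=\psi'(l)\ge-\gamma L\|d_k\|^2/2 .
\]
Moreover, $f(x_k)-f(x_{k+1})\ge\max\{a_k,\|g_k\|^2/(2L)\}\ge a_k/2+\|g_k\|^2/(4L)$. These two estimates imply \eqref{eq:onestep}, and $f(x_{k+1})\le f(y_k)$ follows from \eqref{eq:descent}.

Put $H_k=F(x_k)+\frac L4(1+\gamma)\|d_k\|^2$. Adding $\frac L4\|d_k\|^2$ to \eqref{eq:onestep} and using $d_k-g_k/L=(1+\gamma)d_{k+1}$ gives
\[
\E_k\bigl[H_{k+1}+\tfrac{\gamma L}{4}\|d_{k+1}\|^2\bigr]\le H_k .
\]
Summation over $k$ proves \eqref{eq:energy}, because $H_0\le\Delta$ and $F\ge0$.
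\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:main}, let
\[
M=\Delta\sqrt{\frac{L}{G^3\rho}},\qquad N\ge60M .
\]
Then one of $y_0,\dots,y_{N-1}$ lies outside $S$. This holds surely under the deterministic rule, and with probability at least $1/2$ under the randomized rule.
\end{theorem}
\begin{proof}
Let $\mathcal A$ be the event that $y_0,\dots,y_{N-1}\in S$, and on this event write $e_k=e(y_k)$. By \eqref{eq:method}, $g_k/L=d_k-d_{k+1}-\gamma d_{k+1}$. Summation by parts gives
\begin{equation}\label{eq:parts}
\frac{NG}{L}\le\sum_{k=0}^{N-1}\frac{g_k^\top e_k}{L}
=-d_N^\top e_{N-1}+\sum_{k=1}^{N-1}d_k^\top(e_k-e_{k-1})-\gamma\sum_{k=1}^Nd_k^\top e_{k-1}.
\end{equation}
Under either rule,
\[
\|x_k-y_{k-1}\|\le\max\{\|g_{k-1}\|/L,\|d_{k-1}\|\}\le\|d_{k-1}\|+2\|d_k\|.
\]
Thus $\|y_k-y_{k-1}\|\le\|d_{k-1}\|+(2+\tau_k)\|d_k\|$, and the middle term on the right of \eqref{eq:parts} is at most $\rho^{-1}\sum_{k=1}^{N}(3+\tau_k)\|d_k\|^2$. For the last term, the choice of $\gamma$ gives $\gamma\|d_k\|\le G/(4L)+\|d_k\|^2/\rho$. Hence, on $\mathcal A$,
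\[
\frac{3NG}{4L}\le\|d_N\|+\frac1\rho\sum_{k=1}^N(4+\tau_k)\|d_k\|^2 .
\]
The right side is also defined and nonnegative outside $\mathcal A$. The vector $d_k$ is determined before $\tau_k$, and $\E_k\tau_k\le1$. Lemma~\ref{lem:energy} therefore yields
\[
\frac{3NG}{4L}\,\mathbb P(\mathcal A)\le2\sqrt{\frac\Delta L}+\frac{20\Delta}{\sqrt{LG\rho}}\le\frac{22\Delta}{\sqrt{LG\rho}}=\frac{22GM}{L},
\]
where $G\rho\le\Delta$ was used. Thus $\mathbb P(\mathcal A)\le88M/(3N)<1/2$. Under the deterministic rule this probability is $0$ or $1$, so it is $0$.
\end{proof}

\begin{remark}
Knowledge of $L$ alone suffices, at the price of a logarithm. For $j=0,1,\dots$ and $i=0,\dots,j$, run $2^j$ iterations from $x_0$ with $\gamma=2^{-i}$. Decreasing $\rho$ by a factor of at most $4$ makes $\gamma$ a power of two and at most doubles $M$. Since $1/\gamma\le M$, a run covered by Theorem~\ref{thm:upper} is completed within $\cO(M\log(2M))$ gradients.
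\end{remark}

\begin{remark}
Unlike convexity, Definition~\ref{def:field} is stable under nonlinear changes of variables. Let $f=h\circ\Phi$ with $h$ and $\Phi$ of class $C^1$, and let $e$ be a $(G,\rho)$-field of $h$ on a set containing $\Phi(S)$. Suppose that, on $S$, the map $\Phi$ is $b$-Lipschitz and its Jacobian has a $B$-Lipschitz right inverse $J$ with $\|J\|\le a$. By the chain rule, $J(x)e(\Phi(x))/a$ is a $(G/a,(b/\rho+B/a)^{-1})$-field of $f$ on $S$. In particular, the framework applies to the hidden convex functions of \cite{Fa24} when the problem is unconstrained and the change of variables has this regularity.
\end{remark}

\section{Cases of Particular Function Classes}
\subsection{Case of Polyak--\L ojasiewicz Functions}\label{sec:PL}
In the Euclidean setting, the analysis in \cite{To24} uses strong convexity only through the inequality below with $w(x)=x-x^*$. Allowing a general $w$ is in the spirit of invexity \cite{Ha81}. What matters here is the Lipschitz constant of $w$.

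\begin{definition}\label{def:class}
For $\sigma>0$, the class $\cF(L,\sigma,\zeta)$ consists of the $L$-smooth functions, bounded below and in any dimension, that admit a $\zeta$-Lipschitz map $w:\R^n\to\R^n$ with
\begin{equation}\label{eq:class}
\nabla f(x)^\top w(x)\ge F(x)+\frac\sigma2\|w(x)\|^2\qquad(x\in\R^n).
\end{equation}
\end{definition}
Since $\nabla f^\top w-\frac\sigma2\|w\|^2\le\|\nabla f\|^2/(2\sigma)$, condition \eqref{eq:class} implies the $\sigma$-P\L\ inequality. Conversely, that inequality gives \eqref{eq:class} with $w=\nabla f/\sigma$. Hence $\cF(L,\sigma,\kappa)$ is exactly the class of $L$-smooth $\sigma$-P\L\ functions, while $\cF(L,\sigma,1)$ contains the $\sigma$-strongly convex ones.

\begin{lemma}\label{lem:PLfield}
If $f\in\cF(L,\sigma,\zeta)$ and $\Delta>0$, then $f$ has a $(G,\rho)$-field on $\{F\ge\Delta/2\}$ with $G=\sqrt{\sigma\Delta/2}$ and $\rho=\zeta^{-1}\sqrt{\Delta/(2\sigma)}$.
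\end{lemma}
\begin{proof}
Let $R=\sqrt{\Delta/(2\sigma)}$ and $e=P(w/R)$, which is $(\zeta/R)$-Lipschitz. If $\|w\|\le R$, then $\nabla f^\top e\ge F/R\ge G$. Otherwise, $\nabla f^\top e\ge F/\|w\|+\sigma\|w\|/2\ge\sqrt{2\sigma F}\ge G$.
\end{proof}

\begin{theorem}\label{thm:PL}
Let $1\le\zeta\le\kappa$ and $f\in\cF(L,\sigma,\zeta)$. Run \eqref{eq:method} with $\gamma=\sqrt{\zeta/\kappa}$ in stages of $\lceil120\sqrt{\zeta\kappa}\rceil$ iterations, and restart after each stage from its best point $y_k$. The point $x^{(j)}$ obtained after $j$ stages satisfies
\[
\E F(x^{(j)})\le(3/4)^jF(x_0)\ \ \text{(randomized rule)},\qquad F(x^{(j)})\le2^{-j}F(x_0)\ \ \text{(deterministic rule)}.
\]
In particular, for $0<\eps\le1/2$, the randomized rule reaches $F\le\eps F(x_0)$ with probability at least $1/2$ in $\cO(\sqrt{\zeta\kappa}\log(1/\eps))$ oracle calls.
\end{theorem}
\begin{proof}
A stage never increases the gap, because $y_0$ is its initial point. If this gap is $\Delta>0$, the field of Lemma~\ref{lem:PLfield} has
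\[
\frac{G}{L\rho}=\frac\zeta\kappa\le1,\qquad G\rho=\frac{\Delta}{2\zeta}\le\Delta,\qquad M=2\sqrt{\zeta\kappa}.
\]
By Theorem~\ref{thm:upper}, the stage halves the gap, surely or with conditional probability at least $1/2$. This gives both bounds. The last claim follows from Markov's inequality.
\end{proof}

The next corollary addresses the passage from continuous to discrete time. The damping force may be nonlinear and may depend on the position.

\begin{corollary}\label{cor:transfer}
Let $f$ be $L$-smooth and bounded below, and consider $\ddot x+b(x,\dot x)+\nabla f(x)=0$ with $b(x,0)=0$. Let $\lambda>0$ and $K\ge1$. Suppose that a $C^1$ function $V(x,v)\ge0$ satisfies, everywhere, $V(x,0)\ge F(x)$ and
\begin{gather*}
\nabla_xV^\top v-\nabla_vV^\top\bigl(b(x,v)+\nabla f(x)\bigr)\le-\lambda V,\\
\|\nabla_vV(x,v)-\nabla_vV(x',v')\|\le K(\lambda\|x-x'\|+\|v-v'\|).
\end{gather*}
Then $f\in\cF(L,\lambda^2/(4K),2K)$, and the guarantee of Theorem~\ref{thm:PL} is attained with $\cO(K\lambda^{-1}\sqrt L\log(1/\eps))$ gradients.
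\end{corollary}
\begin{proof}
Let $w(x)=(2/\lambda)\nabla_vV(x,0)$, which is $2K$-Lipschitz. The function $V(x,\cdot)$ is nonnegative and $K$-smooth, so $\|\nabla_vV(x,0)\|^2\le2KV(x,0)$ by \eqref{eq:descent}. The Lyapunov inequality at $v=0$ gives
\[
\nabla f^\top w\ge2V(x,0)\ge F+\frac{\lambda^2}{8K}\|w\|^2 .
\]
For nonconstant $f$, apply Theorem~\ref{thm:PL} with $\kappa=4KL/\lambda^2$ and $\zeta=\min\{2K,\kappa\}$.
\end{proof}
For example, the constant-damping Lyapunov function of \cite{To24} is $\mathrm{e}^{\lambda t}V$ with $V=F+\frac12\|v+\lambda(x-x^*)\|^2$, for which $K=1$. The resulting method is always \eqref{eq:method}, and it need not be a discretization of the given system.

\subsection{Case of Convex Functions}\label{sec:convex}
Let $f$ be $L$-smooth with a minimizer $x^*$ such that $\nabla f(x)^\top(x-x^*)\ge F(x)$, as holds for convex $f$. Suppose that $\|x-x^*\|\le R$ whenever $f(x)\le f(x_0)$. Then $(x-x^*)/R$ is a $(\Delta/(2R),R)$-field on $\{\Delta/2\le F\le F(x_0)\}$, and $M=\sqrt{8LR^2/\Delta}$. The deterministic rule is monotone, so it can leave this set only by reaching $F<\Delta/2$. Starting from $\Delta=LR^2/2$ and halving $\Delta$ at each restart gives $F\le\eps$ after $\cO(R\sqrt{L/\eps})$ gradients.

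In continuous time, Theorem~\ref{thm:ode} assigns to a stage a duration of order $R/\sqrt\Delta$ and a damping coefficient of order $\sqrt\Delta/R$. The durations grow geometrically, so the damping is of the order of the reciprocal of the elapsed time. Thus the coefficients of order $1/t$ and $\sqrt\sigma$ are two instances of \eqref{eq:law}.

\subsection{Case of Functions with a Lipschitz Hessian}\label{sec:hessian}
A Lipschitz Hessian also produces a slowly turning field, namely a regularized Newton direction. The field appears only in the proof, and the method remains first-order.

\begin{theorem}\label{thm:hessian}
Let $\nabla^2f$ be $L_2$-Lipschitz, $\eps>0$, and $0<r\le\sqrt{\eps/L_2}$. Then $f$ has an $(\eps/2,r/5)$-field on a closed set $S$ such that every $x\notin S$ admits a point $\bar x$ with
\[
\|\bar x-x\|\le r,\qquad\|\nabla f(\bar x)\|\le\eps,\qquad f(x)\le f(\bar x)+\eps r .
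\]
\end{theorem}
\begin{proof}
Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$, and define
\[
\lambda=\frac{\eps}{2r},\qquad A=(H^2+\lambda^2I)^{1/2},\qquad z=A^{-1}g,\qquad e=P(z/r),\qquad S=\{g^\top e\ge\eps/2\}.
\]
The matrix $A$ commutes with $H$, and it satisfies $A\succeq\lambda I$ and $\|A^{-1}H\|\le1$.

Along a line with unit direction $v$, all these quantities are locally Lipschitz. Primes denote their derivatives, which exist almost everywhere. The matrix $X=\int_0^\infty\mathrm{e}^{-tA}H'\mathrm{e}^{-tA}\,\mathrm dt$ satisfies $AX+XA=H'$ and $\|X\|\le L_2/(2\lambda)$. Differentiating $A^2$ gives $AA'+A'A=HH'+H'H$, whose unique solution is $A'=HX+XH$. Therefore
\[
A^{-1}A'=A^{-1}HX+(A^{-1}H'-X)A^{-1}H,\qquad\|A^{-1}A'\|\le2L_2/\lambda\le4/r .
\]
It follows that $\|z'\|=\|A^{-1}Hv-A^{-1}A'z\|\le1+4\|z\|/r$ and $\|e'\|\le\|z'\|/\max\{r,\|z\|\}\le5/r$. Hence $e$ is the required field.

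If $\|z\|\ge r$, then $g^\top e=z^\top Az/\|z\|\ge\lambda r=\eps/2$. Thus $x\notin S$ implies $\|z\|<r$ and $g^\top z<\eps r/2$. For such $x$, let $s=-HA^{-1}z$ and $\bar x=x+s$. Then $\|s\|\le r$ and $g+Hs=\lambda^2A^{-1}z$, so $\|\nabla f(\bar x)\|\le\lambda r+L_2r^2/2\le\eps$. In an eigenbasis of $H$, both $|g^\top s|$ and $|s^\top Hs|$ are seen to be at most $g^\top z$. Consequently, $f(x)-f(\bar x)\le\frac32g^\top z+L_2r^3/6\le\eps r$.
\end{proof}

For $r=\sqrt{\eps/L_2}$ and $\eps$ small enough for Assumption~\ref{as:main}, Theorem~\ref{thm:upper} gives the last row of Table~\ref{tab:rates}. The methods in \cite{Li23,He26b} have the same order and return an $\eps$-stationary point itself, so no improvement on them is claimed. Theorem~\ref{thm:hessian} shows that their exponent $7/4$ and the convex exponent $1/2$ follow from the same mechanism.

\section{Optimality of the Complexity Bounds}
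This section shows that Theorems~\ref{thm:upper} and \ref{thm:PL} cannot be improved in order.

\begin{theorem}\label{thm:lower}
There are absolute constants $\zeta_0\ge1$ and $c_0>0$ with the following property. Let $\zeta_0\le\zeta\le\kappa=L/\sigma$, $\Delta>0$, and $0<\eps\le1/2$. For every randomized method making
\[
N<c_0\sqrt{\zeta\kappa}\,\log(1/\eps)
\]
oracle calls, there are a dimension $n$ and a function $f\in\cF(L,\sigma,\zeta)$ on $\R^n$ with $F(0)=\Delta$ such that the output has $F>\eps\Delta$ with probability at least $9/10$.
\end{theorem}

The hard function is built in three steps. A chain of wells, which is a variant of those in \cite{Ca20,Yu23}, forces the field to turn. Quadratic chains of Nesterov's type \cite{Ne18} are then inserted between the wells to make each turn expensive. Chains with inner blocks have been used for other problems in \cite{Li21,Zh26}; the point here is that the insertion does not increase the order of $\zeta$. Finally, dead zones and a random rotation, in the spirit of \cite{Wo16,Ca20}, hide the chain from randomized queries.

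\subsection{Chain of Wells}
Fix integers $m\ge10$ and $J\ge2$, and let $q=1-1/m$ and $c_j=q^{j-1}$. Define
\[
W(s)=\int_0^s\min\{t,|t-1|\}\,\mathrm dt .
\]
Then $W'$ is $1$-Lipschitz, $|W'(s)|=\operatorname{dist}(s,\{0,1\})$, $0\le W(s)\le s^2/2$, and $W(1)=1/4$. Equip $\R^J$ with the inner product $(s,s')_c=\sum_jc_js_js_j'$ and its norm $\|\cdot\|_c$. With $s_0=0$, let
\[
\phi(s)=\sum_{j=1}^Jc_j\Bigl[\frac12(s_j-s_{j-1})^2+20W(s_j)\Bigr].
\]
Its gradient in this inner product is
\[
\Gamma(s)=Bs+20\,(W'(s_j))_j,\qquad(Bs)_j=(s_j-s_{j-1})-q(s_{j+1}-s_j),
\]
where $s_{J+1}=s_J$. The operator $B$ is self-adjoint, and $0\le(Bs,s)_c=\sum_jc_j(s_j-s_{j-1})^2\le4\|s\|_c^2$. Hence $\Gamma$ is $24$-Lipschitz and $\phi(s)\le12\|s\|_c^2$.

\begin{lemma}\label{lem:coarse}
For all $s\in\R^J$, $\phi(s)\le432\,m\|\Gamma(s)\|_c^2$.
\end{lemma}
\begin{proof}
Let $b_j=1$ if $s_j\ge1/2$ and $b_j=0$ otherwise, and let $\eta=s-b$. Then $|W'(s_j)|=|\eta_j|$. Call $j$ an ascent if $(b_{j-1},b_j)=(0,1)$, and let $\theta\ge0$ be such that $\theta^2$ is the sum of $c_j$ over the ascents.

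At an ascent, $(Bb)_j\ge1$ and $W'(s_j)\ge0$, so $1\le\Gamma_j-(B\eta)_j$. This gives
\[
\theta\le\|\Gamma\|_c+4\|\eta\|_c .
\]
Each downward jump of $b$ is preceded by its own ascent, which has a larger weight. Therefore $\|Bb\|_c^2\le4(Bb,b)_c\le8\theta^2$, and
\[
20\|\eta\|_c=\|\Gamma-B\eta-Bb\|_c\le\|\Gamma\|_c+4\|\eta\|_c+3\theta\le4\|\Gamma\|_c+16\|\eta\|_c .
\]
Hence $\|\eta\|_c\le\|\Gamma\|_c$ and $\theta\le5\|\Gamma\|_c$. A run of ones in $b$ that starts at $j$ has weight at most $c_j/(1-q)=mc_j$, so $\|b\|_c\le\sqrt m\,\theta$. Thus $\|s\|_c\le6\sqrt m\,\|\Gamma\|_c$, and the claim follows from $\phi\le12\|s\|_c^2$.
\end{proof}

\subsection{Insertion of Quadratic Chains}
Fix an integer $\ell\ge1$ and let $T=J\ell$. For $1\le i\le T$, let $\bar c_i=c_{\lceil i/\ell\rceil}$. Set $\mu_i=\bar c_i$ if $\ell$ divides $i$, and $\mu_i=\bar c_i/\ell$ otherwise. Equip $\R^T$ with the norm $\|y\|_\mu^2=\sum_i\mu_iy_i^2$. With $y_0=0$, define
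\[
Q(y)=\ell\sum_{i=1}^T\bar c_i(y_i-y_{i-1})^2,\qquad h(y)=\frac12Q(y)+20\sum_{j=1}^Jc_jW(y_{j\ell}).
\]
The form $Q$ is positive definite, and $Q(y)\le4\ell^2\|y\|_\mu^2$.

\begin{lemma}\label{lem:fine}
Let $K=1728m$. There is a map $w_0:\R^T\to\R^T$, which is $49K$-Lipschitz in $\|\cdot\|_\mu$ and vanishes at $0$, such that the directional derivative of $h$ satisfies
\[
\mathrm Dh(y)[w_0(y)]\ge2h(y)+\frac{1}{12K}\|w_0(y)\|_\mu^2 .
\]
\end{lemma}
\begin{proof}
Let $s=(y_{j\ell})_{j=1}^J$, so that $\|s\|_c\le\|y\|_\mu$. Let $\mathcal Is\in\R^T$ be the piecewise linear interpolation of $s_0=0,s_1,\dots,s_J$ at the indices $0,\ell,\dots,J\ell$. Then
\[
\|\mathcal Is\|_\mu^2\le\sum_jc_js_j^2+\sum_jc_j(s_{j-1}^2+s_j^2)\le3\|s\|_c^2 .
\]
The remainder $r=y-\mathcal Is$ vanishes at the multiples of $\ell$. The Cauchy--Schwarz inequality on each block gives $\|r\|_\mu^2\le Q(r)$. On each block, the increments of $\mathcal Is$ are constant and those of $r$ sum to zero. Hence $h(y)=\phi(s)+Q(r)/2$.

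Set $w_0(y)=K\,\mathcal I\Gamma(s)+2r$. Its Lipschitz constant is at most $24\sqrt3K+2(1+\sqrt3)\le49K$. By Lemma~\ref{lem:coarse},
\[
\mathrm Dh(y)[w_0]=K\|\Gamma\|_c^2+2Q(r)\ge2h(y)+\frac K2\|\Gamma\|_c^2+\|r\|_\mu^2 .
\]
Finally, $\|w_0\|_\mu^2\le6K^2\|\Gamma\|_c^2+8\|r\|_\mu^2\le12K\bigl(\frac K2\|\Gamma\|_c^2+\|r\|_\mu^2\bigr)$.
\end{proof}

\subsection{Random Rotation}
Let $U=[u_1,\dots,u_T]\in\R^{n\times T}$ have orthonormal columns. For $x\in\R^n$, put
\begin{equation}\label{eq:embed}
\xi=U^\top x,\qquad y_i=\min\{i/\ell,1\}+\xi_i/\sqrt{\mu_i},\qquad f_U(x)=h(y)+\tfrac12\bigl(\|x\|^2-\|\xi\|^2\bigr).
\end{equation}
The map $\xi\mapsto y$ is an affine isometry onto $(\R^T,\|\cdot\|_\mu)$. The function $f_U$ has minimum value $0$ at a unique point $x^*$. By Lemma~\ref{lem:fine}, the map $w(x)=\sum_i\sqrt{\mu_i}\,w_0(y)_i\,u_i+2(x-U\xi)$ is $49K$-Lipschitz, vanishes at $x^*$, and satisfies
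\begin{equation}\label{eq:slack}
\nabla f_U^\top w\ge2f_U+\frac1{12K}\|w\|^2 .
\end{equation}
The factor $2$ leaves room for a perturbation. Write $\jb x=\sqrt{1+\|x\|^2}$. The next lemma is proved in Appendix~\ref{app:dead}.

\begin{lemma}\label{lem:dead}
There are $\delta'>0$, depending only on $(m,\ell,J)$, and functions $\tilde f_U$ and $\tilde f_{U,p}$ for $\ell\le p<T$, with the following properties.
\begin{enumerate}
\item $\tilde f_U\in\cF(27\ell^2,1/(6K),49K)$ and $|\tilde f_U-f_U|\le f_U/100$.
\item $\tilde f_{U,p}$ is of class $C^1$ and depends on $U$ only through $u_1,\dots,u_{p+1}$.
\item $\tilde f_U=\tilde f_{U,p}$ on the open set where $|u_i^\top x|<\delta'\jb x$ for all $i>p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_1=162\cdot1728$, $\zeta_0=10C_1$, and $c_0=1/(24C_1)$. Choose
\[
m=\lfloor\zeta/C_1\rfloor,\qquad\ell=\lfloor\sqrt{\kappa/\zeta}\rfloor,\qquad t=\lfloor N/\ell\rfloor+1,
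\]
and choose $J$ with $q^J\le q^t/10$. Then $T>N+\ell$, and
\begin{equation}\label{eq:params}
49K\le\zeta,\qquad27\ell^2\cdot6K\le\kappa,\qquad N<\frac{m\ell}{6}\log(1/\eps).
\end{equation}
The scaling $f(x)=a\tilde f_U(x/b)$ multiplies the first two parameters of $\cF$ by $a/b^2$ and preserves the third. By \eqref{eq:params}, suitable $a,b>0$ give $f\in\cF(L,\sigma,\zeta)$ and $F(0)=\Delta$. They do not depend on $U$, because $\tilde f_U(0)=f_U(0)$ does not. It therefore suffices to treat $\tilde f_U$.

Since $Q$ is positive definite, $\jb x$ is bounded on $\{\tilde f_U\le\tilde f_U(0)\}$ by a constant depending only on $(m,\ell,J)$. Decrease $\delta'$, which preserves Lemma~\ref{lem:dead}, so that on this set
\begin{equation}\label{eq:well}
|u_{j\ell}^\top x|<\delta'\jb x\quad\Longrightarrow\quad W(y_{j\ell})\ge1/5\qquad(1\le j\le J).
\end{equation}

Draw $U$ uniformly, and fix the seed of the method. Consider an auxiliary run in which the query $z_k$, for $0\le k<N$, is answered with $\tilde f_{U,\ell+k}$. Let $z_N$ be its output. By induction, $z_k$ depends only on $u_1,\dots,u_{\ell+k}$. Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality and a union bound show that
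\begin{equation}\label{eq:good}
|u_i^\top z_k|<\delta'\jb{z_k}\qquad(0\le k\le N,\ i>\ell+k)
\end{equation}
holds with probability at least $1-T^2/(\delta'^2(n-T))$. Take $n$ so large that this is at least $9/10$. On the event \eqref{eq:good}, Lemma~\ref{lem:dead}(3) and induction show that the auxiliary run coincides with the actual run on $\tilde f_U$.

Suppose that \eqref{eq:good} holds and that $\tilde f_U(z_N)\le\tilde f_U(0)$. Every $j>t$ has $j\ell>\ell+N$, so \eqref{eq:well} gives
\[
f_U(z_N)\ge4\sum_{j=t+1}^Jc_j=4m(q^t-q^J)\ge3.6\,mq^t .
\]
Also, $f_U(0)=\frac12+5\sum_jc_j\le5.05\,m$. Lemma~\ref{lem:dead}(1), the bounds $q\ge0.9$ and $q^m\ge1/4$, and \eqref{eq:params} now give
\[
\frac{\tilde f_U(z_N)}{\tilde f_U(0)}\ge\frac23\,q^t\ge\frac35\,4^{-N/(m\ell)}\ge\frac35\,\eps^{1/4}>\eps ,
\]
where the last step uses $\eps\le1/2$. If instead $\tilde f_U(z_N)>\tilde f_U(0)$, the ratio exceeds $\eps$ trivially. Thus, for every seed, the method fails with probability at least $9/10$ over $U$. Averaging over the seed yields one $U$ for which it fails with probability at least $9/10$.
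\end{proof}

\begin{corollary}\label{cor:lower}
Let $G/L\le\rho\le\Delta/(2\zeta_0G)$. For every randomized method making fewer than $c_0M/2$ oracle calls, there are a dimension $n$ and an instance of Assumption~\ref{as:main} with $x_0=0$ on which all queries lie in $S$ with probability at least $9/10$.
\end{corollary}
\begin{proof}
Set $\sigma=2G^2/\Delta$ and $\zeta=\Delta/(2G\rho)$. Then $\zeta_0\le\zeta\le\kappa$ and $\sqrt{\zeta\kappa}=M/2$. Let the method output its best query, and apply Theorem~\ref{thm:lower} with $\eps=1/2$. Lemma~\ref{lem:PLfield} provides the $(G,\rho)$-field on $S=\{F\ge\Delta/2\}$.
\end{proof}

\section{Concluding Remarks}
A gradient step advances a distance $G/L$ along a slope $G$. If a descent field turns only over a distance $\rho$, momentum raises the effective step to the geometric mean $\sqrt{\rho\,G/L}$, and in the range of Corollary~\ref{cor:lower} no first-order method does better in the worst case. Convexity and a Lipschitz Hessian are two ways of guaranteeing such a field, and the corresponding damping coefficients are of order $\sqrt{G/\rho}$.

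The lower bounds concern whole classes in high dimension, so particular subclasses may be easier. The constants have not been optimized. For $\zeta<\zeta_0$, Theorem~\ref{thm:lower} is silent, and Theorem~\ref{thm:PL} has the classical order for strongly convex functions. It remains open whether the logarithmic number of function values in the deterministic rule is necessary.

\appendix
\section{Proof of Lemma~\ref{lem:dead}}\label{app:dead}
In this appendix, $C$ denotes constants that depend only on $(m,\ell,J)$. By \eqref{eq:embed},
\[
f_U(x)=\tfrac12\|x\|^2+\sum_\alpha\psi_\alpha(a_\alpha^\top x).
\]
The terms of the sum are the $T$ summands of $Q/2$, the $J$ wells, and the $T$ functions $-\xi_i^2/2$. Each linear form $a_\alpha^\top x$ involves one coordinate of $\xi$ or two consecutive ones. The Lipschitz constants $\Lambda_\alpha$ of $\psi_\alpha'$ satisfy
\begin{equation}\label{eq:frame}
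\sum_\alpha\Lambda_\alpha(a_\alpha^\top x)^2\le(4\ell^2+21)\|x\|^2 .
\end{equation}
Call a term \emph{remote} if it involves only coordinates with index greater than $\ell$. At $\xi=0$ the corresponding $y_i$ equal $1$, and $W'(1)=0$. Hence every remote term has $\psi_\alpha'(0)=0$.

Let $\beta=|u_T^\top x^*|/\jb{x^*}>0$, which does not depend on $n$ or $U$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi(t)=1$ for $|t|\le\beta/4$ and $\chi(t)=0$ for $|t|\ge\beta/2$. For $0<\delta\le1$, define the threshold
\[
\vartheta(x)=\delta\jb x\,\chi\bigl(\xi_T/\jb x\bigr).
\]
Direct differentiation gives $\|\nabla\vartheta\|\le C\delta$ and $\|\nabla^2\vartheta\|\le C\delta/\jb x$. Since $x\mapsto x/\jb x$ is $1$-Lipschitz, $\vartheta$ vanishes on the ball of radius $\beta/2$ around $x^*$.

Define $\tilde f_U$ by replacing the argument $t=a_\alpha^\top x$ of each remote term with
\[
\hat t=\operatorname{sign}(t)\max\{|t|-\vartheta(x),0\}.
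\]
This does not change the value at $x=0$. With $\psi_\alpha^+(t)=\psi_\alpha(\max\{t,0\})$ and $\psi_\alpha^-(t)=\psi_\alpha(\min\{t,0\})$, the new term equals $\psi_\alpha^+(t-\vartheta)+\psi_\alpha^-(t+\vartheta)-\psi_\alpha(0)$. Both $\psi_\alpha^\pm$ are $\Lambda_\alpha$-smooth, because $\psi_\alpha'(0)=0$. The new term is therefore $C^1$, with gradient
\begin{equation}\label{eq:newgrad}
\psi_\alpha'(\hat t)\,a_\alpha+\bigl[(\psi_\alpha^-)'(t+\vartheta)-(\psi_\alpha^+)'(t-\vartheta)\bigr]\nabla\vartheta .
\end{equation}
The bracket is $C$-Lipschitz and bounded by $C\jb x$, so the second summand is $C\delta$-Lipschitz. Between two points $x$ and $x'$, the value $\hat t$ changes by at most $|a_\alpha^\top(x-x')|+C\delta\|x-x'\|$. The Cauchy--Schwarz inequality and \eqref{eq:frame} then show that $\tilde f_U$ is $(4\ell^2+22+C\delta)$-smooth. For small $\delta$, this constant is at most $27\ell^2$.

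From $|\hat t-t|\le\delta\jb x$ and \eqref{eq:newgrad},
\[
|\tilde f_U-f_U|\le C\delta\jb x^2,\qquad\|\nabla\tilde f_U-\nabla f_U\|\le C\delta\jb x .
\]
Both differences vanish on the ball of radius $\beta/2$ around $x^*$, and $\jb x\le C\|x-x^*\|$ outside it. Moreover, $\|w(x)\|\le C\|x-x^*\|$ and $\|x-x^*\|^2\le Cf_U(x)$. Hence, for small $\delta$,
\[
|\tilde f_U-f_U|+\|\nabla\tilde f_U-\nabla f_U\|\,\|w\|\le f_U/100 .
\]
It follows that $\min\tilde f_U=0$, and \eqref{eq:slack} gives $\nabla\tilde f_U^\top w\ge\tilde f_U+\|w\|^2/(12K)$. This proves (1).

Define $\tilde f_{U,p}$ by the same formula as $\tilde f_U$, with two changes: the threshold is $\delta\jb x$, and every term involving only indices greater than $p$ is replaced by $\psi_\alpha(0)$. The remaining terms involve only indices up to $p+1$, which proves (2). Finally, take $\delta'\le\beta/4$ so small that $|\xi_i|<\delta'\jb x$ for all $i>p$ forces $|a_\alpha^\top x|\le\delta\jb x$ for every replaced term. At such points, $\vartheta=\delta\jb x$ and these terms have $\hat t=0$. This proves (3).\qed

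\begin{thebibliography}{99}
\bibitem{Al20} F.~Alimisis, A.~Orvieto, G.~B\'ecigneul, and A.~Lucchi, A continuous-time perspective for modeling acceleration in Riemannian optimization, AISTATS, 2020.
\bibitem{Ap22} V.~Apidopoulos, N.~Ginatta, and S.~Villa, Convergence rates for the heavy-ball continuous dynamics for non-convex optimization, under Polyak--\L ojasiewicz condition, J. Global Optim. 84 (2022).
\bibitem{Ca17} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions, ICML, 2017.
\bibitem{Ca20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, Lower bounds for finding stationary points I and II, Math. Program. 184 (2020), 71--120, and 185 (2021), 315--355.
\bibitem{Ev21} M.~Even et al., Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms, NeurIPS, 2021.
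\bibitem{Fa24} I.~Fatkhullin, N.~He, and Y.~Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.
\bibitem{Gu24} K.~Gupta and S.~Wojtowytsch, Nesterov acceleration in benignly non-convex landscapes, arXiv:2410.08395.
\bibitem{Ha81} M.~A. Hanson, On sufficiency of the Kuhn--Tucker conditions, J. Math. Anal. Appl. 80 (1981), 545--550.
\bibitem{He26a} J.~Hermant, Acceleration for Polyak--\L ojasiewicz functions with a gradient aiming condition, arXiv:2602.10022.
\bibitem{He26b} J.~Hermant, J.-F. Aujol, C.~Dossal, L.~Huang, A.~Rondepierre, and I.~Waldspurger, Continuized Nesterov momentum achieves the $O(\eps^{-7/4})$ complexity in smooth nonconvex optimization, arXiv:2602.05504.
\bibitem{Hi20} O.~Hinder, A.~Sidford, and N.~S. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, COLT, 2020.
\bibitem{Li23} H.~Li and Z.~Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, J. Mach. Learn. Res. 24 (2023).
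\bibitem{Li21} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie, Complexity lower bounds for nonconvex-strongly-concave min-max optimization, NeurIPS, 2021.
\bibitem{Ne18} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.
\bibitem{Ok24} K.~Okamura, N.~Marumo, and A.~Takeda, Heavy-ball differential equation achieves $O(\eps^{-7/4})$ convergence for nonconvex functions, preprint, 2024.
\bibitem{Pa66} R.~S. Palais, Lusternik--Schnirelman theory on Banach manifolds, Topology 5 (1966), 115--132.
\bibitem{Su16} W.~Su, S.~Boyd, and E.~J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).
\bibitem{To24} M.~Toyoda, A.~Nishioka, and M.~Tanaka, A unified Euler--Lagrange system for analyzing continuous-time accelerated gradient methods, arXiv preprint, April 2024.
\bibitem{Wa23} J.-K. Wang and A.~Wibisono, Continuized acceleration for quasar convex functions in non-convex optimization, ICLR, 2023.
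\bibitem{Wi16} A.~Wibisono, A.~C. Wilson, and M.~I. Jordan, A variational perspective on accelerated methods in optimization, Proc. Natl. Acad. Sci. USA 113 (2016), E7351--E7358.
\bibitem{Wo16} B.~Woodworth and N.~Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.
\bibitem{Yu23} P.~Yue, C.~Fang, and Z.~Lin, On the lower bound of minimizing Polyak--\L ojasiewicz functions, COLT, 2023; arXiv:2212.13551.
\bibitem{Zh26} D.~Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, preprint, 2026.
\end{thebibliography}
\end{document}
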